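# The Limits of Truthful LLM Aggregation under Misspecified Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOSAIC auction for LLM-generated content stays truthful by generating its candidate replies before it looks at the bids. We ask how much better a mechanism can do if it may interact with the advertisers' models in any way. Suppose that $k$ independent *interests*, each a random function of the reply with values in $[0,1]$, are assigned uniformly at random to $n$ advertisers. An advertiser's reward is the sum of her interests plus an arbitrary residual of size at most $K$. We assume only that $K$ exceeds a fixed polynomial in $n/\gamma$, where $\gamma$ is an accuracy parameter.

We prove that, for worst-case residuals, no truthful-in-expectation mechanism that communicates $C$ bits beats the best of $O_{n,\gamma,k}(C^k)$ replies from an optimal bid-independent generator by more than $(1/n+\gamma)k$ in expected welfare. This holds for every finite reply space and every finitely supported distribution of interests. The term $k/n$ is a random dictator's share and cannot be removed.

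We also obtain tight bounds for rewards that are token-additive up to an error $K$, with fixed $n\ge2$ and a sufficiently large fixed vocabulary. For replies of length $L$, errors $1\le K\le L$ and budgets $L^2\le C\le e^{\Omega(L)}$, the smallest worst-case welfare loss of a truthful mechanism is $\Theta(L\min\{1,K/\log C\})$. Without incentive constraints, the loss is $O(K)$.

## 1 Introduction

A platform that sells influence over the replies of a large language model (LLM) has two tasks. It must find a reply that the advertisers value, and it must make honest reporting worthwhile. Exact optimization would accomplish both, through VCG payments, but the space of replies is too large.

Soumalias, Curry and Seuken (2024) addressed this difficulty with MOSAIC. Their mechanism draws $M$ candidates from a generator that does not depend on the reported rewards, and then holds an auction over those candidates. It is truthful for every $M$. Its weakness is that the bids cannot guide the search. In the authors' experiments, advertisers benefit only once the generator is given descriptions of them, and these descriptions are assumed to be verifiable.

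This leaves open whether the architecture is the right one. A mechanism could instead let the advertisers' LLMs propose text, decode token by token, or run an adaptive search steered by the bids. Without incentive constraints, such methods can be exponentially more efficient than blind sampling.

We show that incentive constraints remove most of this advantage when the advertisers' interests are independent and the platform's model of their rewards is slightly misspecified. The bids can then steer the search on behalf of one advertiser. Up to a small error, everything beyond her share can be obtained by MOSAIC with a suitable generator.

### 1.1 Problem setting

A user issues a query, and the platform returns one reply. We assume the following:

- Each advertiser has a private *reward function* over replies.
- The platform's model of these rewards is accurate up to an additive error $K$.
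- The platform may exchange arbitrary messages with the advertisers, subject to a bound on their total length.

**Example.** A user asks for a weekend itinerary. A hotel wants one of its packages described, and a rail operator wants one of its fares quoted. There are very many packages and fares, and the platform does not know which ones matter. If it could trust the advertisers, two short messages would suffice to satisfy both.

However, each advertiser may also object to some of the other's offers. The mechanism must remain truthful when such objections are reported. We show that, under limited communication, this requirement prevents it from serving both advertisers even when there are no significant objections.

### 1.2 Overview of Contributions

First, we prove a structural theorem for mechanisms that are truthful in expectation, or approximately so, on a sufficiently large neighborhood of a reward profile. Suppose that the reply lies in an advertiser's private target set, chosen among many more possibilities than the mechanism has bits of communication. Then moderate changes to the other advertisers' reports have almost no influence on that reply (Theorem 4.1).

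Second, we prove our main result, Theorem 5.1. It concerns $k$ independent, randomly owned interests of size at most one, with misspecification at least polynomial in $n/\gamma$. Every truthful mechanism with communication $C$ is then matched, up to $(1/n+\gamma)k$, by the best of $O_{n,\gamma,k}(C^k)$ bid-independent samples. For fixed $n,\gamma,k$, this overhead is polynomial. The required misspecification does not grow with $k$, so it may be an arbitrarily small fraction of the total stakes.

Third, we treat token-additive rewards over a large vocabulary. To guarantee noticeably more than a $1/n$ fraction of the optimal welfare, a mechanism must either communicate $e^{\Omega(K)}$ bits or let some advertiser gain $\Omega(K)$ by lying (Theorem 6.1). We deduce the trade-off between communication and welfare up to constant factors (Corollary 6.2).

## 2 Related Work

Dütting et al. (2024) introduced token auctions, in which advertisers place scalar bids and their LLMs are taken as given. MOSAIC allows the whole reward function to be misreported, and we work in its setting. Liu et al. (2026) give a truthful token-level mechanism for a single-winner model, where only the winner derives value from the reply. In our setting, every advertiser may care about every reply.

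Xu et al. (2026) observe that a mechanism that is truthful for proxy valuations is approximately truthful for the real ones. We use this observation in Proposition 3.3(a). Roughgarden, Talgam-Cohen and Vondrák (2017) study how welfare algorithms degrade under perturbations of a valuation class. Huang and Kannan (2012) show that exact Gibbs sampling can be made truthful.

Nisan and Ronen (2007) exposed the conflict between VCG and approximation. Papadimitriou, Schapira and Singer (2008) proved a communication separation between algorithms and deterministic truthful mechanisms for public projects, using a characterization in the style of Roberts (1979). For auctions, separations are due to Assadi et al. (2020), Ron et al. (2024) and, for dominant-strategy protocols, Qiu (2026). These results concern deterministic or universally truthful mechanisms. They do not cover mechanisms that are required to be truthful only in expectation.

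Dobzinski (2011), Dughmi and Vondrák (2011), and Dobzinski and Vondrák (2012) prove lower bounds for truthfulness in expectation, in the value-query and computational models. Their public-project bounds already hold for one agent, who in our model could simply announce her favorite outcome.

The lower bounds above concern particular valuation classes. Our main theorem instead compares all mechanisms with one architecture, for an arbitrary distribution of interests. It borrows three general ideas:

- arguing directly from incentive constraints, without a characterization (Dobzinski, 2011);
- using set disjointness to bound preference elicitation (see Nisan and Segal, 2006);
- transferring rare events through bounded likelihood ratios, as in the theory of max-information (Dwork et al., 2015).

## 3 Framing Aggregation as a Communication Problem

### 3.1 Formal Model

Fix the user's query and any public context. Let $Y$ be a finite set of replies. There are $n\ge2$ advertisers, and advertiser $i$ has a reward $r_i:Y\to\mathbb R$. We write $\|g\|=\max_y|g(y)|$ and $\operatorname{osc}g=\max g-\min g$. The expectation of $g$ under a distribution $\pi$ is $\langle\pi,g\rangle$. Logarithms are natural unless a base is shown.

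A *mechanism* on a domain $R\subseteq\mathbb R^Y$ maps each profile $r\in R^n$ to a distribution $\pi(r)$ over replies and to expected payments $p_i(r)$. Define
$$U_i(r)=\langle\pi(r),r_i\rangle-p_i(r),\qquad \mathrm{Wel}(r)=\Big\langle\pi(r),\sum_ir_i\Big\rangle,\qquad \mathrm{OPT}(r)=\max_y\sum_ir_i(y).$$

**Definition 3.1 (Truthfulness).** A mechanism is *$\zeta$-truthful* if, for all $i$, $r\in R^n$ and $r_i'\in R$,
$$U_i(r)\ge\langle\pi(r_i',r_{-i}),r_i\rangle-p_i(r_i',r_{-i})-\zeta .$$
It is *truthful* if this holds with $\zeta=0$.

**Definition 3.2 (Communication).** A mechanism has *communication $C\ge1$* if some randomized interactive protocol, in which only advertiser $i$ knows $r_i$, outputs a sample from $\pi(r)$ using at most $C$ bits in expectation on every profile. The output is determined by the transcript and the public coins.

Local computation is free. Thus, an advertiser may sample from her LLM, score replies, or fine-tune a model, and only her messages are counted. We do not charge for computing payments, and we impose no participation or budget constraint.

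A *reward model* is a class $\mathcal F\subseteq\mathbb R^Y$. Its *$K$-misspecified domain* is
$$\mathcal F^K=\{f+g:\ f\in\mathcal F,\ \|g\|\le K\}.$$

MOSAIC targets the regularized objective $\mathrm{Wel}-\tau D_{\mathrm{KL}}(\pi\,\|\,\pi_{\mathrm{ref}})$ for a reference LLM $\pi_{\mathrm{ref}}$. Its maximizer and maximum are
$$\pi^*(r)\propto\pi_{\mathrm{ref}}\,e^{\sum_ir_i/\tau},\qquad \Phi(r)=\tau\log\big\langle\pi_{\mathrm{ref}},e^{\sum_ir_i/\tau}\big\rangle .$$
Every upper bound on welfare below also bounds this objective.

### 3.2 The shortcomings of the standard mechanisms

Three familiar mechanisms give up exact truthfulness, low communication and high welfare, respectively. We record their guarantees for comparison and prove them in Appendix A.

**Proposition 3.3.** *Suppose that each advertiser can name, with $\kappa$ bits, a function within distance $\varepsilon$ of her reward.*

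*(a) VCG on the named functions uses $n\kappa$ bits, is $2\varepsilon$-truthful, and has welfare at least $\mathrm{OPT}-2n\varepsilon$.*

*(b) For any $\pi_{\mathrm{ref}}$ and $\tau>0$, the rule $\pi^*$ has truthful payments and communication at most $n\kappa+ne^{2n\varepsilon/\tau}$. Its welfare is at least $\Phi$.*

*(c) On $\mathcal F^K$ with $\mathcal F$ nonnegative, letting a uniformly random advertiser choose the reply is truthful, uses $\lceil\log_2|Y|\rceil$ bits, and has welfare at least $\mathrm{OPT}/n-nK$.*

## 4 Limited Communication: One Advertiser at a Time

In this section, we fix a $\zeta$-truthful mechanism with communication $C$. A profile $u$ is *$K$-interior* if the domain contains every function within distance $K$ of any $u_l$. Throughout, $\delta\le1/3$ is the reciprocal of an integer. Unless stated otherwise, $O(\cdot)$ hides absolute constants. The proofs are in Appendix B.

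### 4.1 The Other Advertisers Have No Say

**Theorem 4.1.** *Let $u$ be $K$-interior, and let the positive parameters $\Lambda,\lambda,\rho$ and the integer $m$ satisfy*
$$\delta\Lambda\le\lambda\le\Lambda,\qquad \rho\le\frac\lambda2,\qquad K\ge\frac{2n\Lambda}{\delta^4},\qquad \zeta\le\frac{\delta^3\rho}{n},\qquad m\ge\frac{CK}{\delta^3\rho}.\tag{1}$$
*Let $Y_1,\dots,Y_m\subseteq Y$ be disjoint. For each $z\in[m]$, let $h_z$ and $\varphi_z$ vanish outside $Y_z$, with $\|h_z\|\le\Lambda$ and $0\le\varphi_z\le1$. Fix an advertiser $i$ and functions $e_l^-,e_l^+$ of norm at most $\Lambda$ for $l\ne i$. Define profiles $r^{z,-}$ and $r^{z,+}$ by*
$$r_i^{z,\pm}=u_i+h_z\pm\lambda\varphi_z,\qquad r_l^{z,\pm}=u_l+e_l^\pm\pm\rho\varphi_z\quad(l\ne i).$$
*Then, for uniform $z\in[m]$,*
$$\mathbb E\langle\pi(r^{z,-}),\varphi_z\rangle\le\mathbb E\langle\pi(r^{z,+}),\varphi_z\rangle+O(\delta).$$

In words, $Y_z$ is advertiser $i$'s private target and $\varphi_z$ is any feature of the replies in it. A nudge of order $\delta\Lambda$ by advertiser $i$ outweighs changes of order $\Lambda$ by all the others together, provided that those changes do not depend on $z$. The terms $\pm\rho\varphi_z$ serve only to break ties.

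The high-level idea is to hide the target among decoys that advertiser $i$ values in the same way and that everyone else strongly dislikes. Finding the target is then a set disjointness problem, so the target contributes almost nothing to her utility. The decoys do contribute. However, the others dislike them so strongly that moderate changes to their reports hardly affect this contribution. Comparing her utilities with and without the decoys transfers this insensitivity to the target.

The theorem formalizes the example of Section 1.1. Let $\alpha,\beta:Y\to\{0,1,\dots,m\}$ record which offers appear in two positions of the reply, where $0$ means no offer.

**Corollary 4.2.** *Let $u$ be $K$-interior, and assume (1) with $\lambda=\delta\Lambda$ and $\rho=\lambda/2$. Draw $z,z'\in[m]$ uniformly and independently, and put $F=\mathbf 1[\alpha=z,\beta=z']$. On the profile*
$$r_1=u_1+\Lambda\mathbf 1[\alpha=z]-2\lambda F,\quad r_2=u_2+\Lambda\mathbf 1[\beta=z']-\rho F,\quad r_l=u_l-\rho F\ \ (l>2),$$
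*the reply contains both desired offers with probability $O(\delta)$.*

For $u=0$ and $\delta\ll1/n$, a reply with both offers has almost twice the welfare of any other reply.

### 4.2 The Advertisers' Shares Sum to at Most One

Our welfare bounds use the following consequence of Theorem 4.1. It concerns a random score that is rarely large on any fixed reply.

**Proposition 4.3.** *Let $u$ be $K$-interior, with $0<\rho\le\Lambda$, $K\ge12n\Lambda/\delta^5$ and $\zeta\le\delta^3\rho/(2n)$. Let $\varphi:Y\to[0,1]$ be a finitely supported random function such that*
$$\Pr[\varphi(y)>\delta]\le\frac{\delta^4\rho}{nCK}\qquad\text{for every }y\in Y.$$
*Let $r^i$ be the profile in which advertiser $i$ reports $u_i+\Lambda\varphi$ and every $l\ne i$ reports $u_l-\rho\varphi$. Then*
$$\frac1n\sum_{i=1}^n\mathbb E\langle\pi(r^i),\varphi\rangle\le\frac1n+O(\delta).$$

When $\rho$ is small, the bidder for $\varphi$ faces almost no opposition. Nevertheless, on average she succeeds no more often than under random dictatorship. The conclusion resembles that of Gibbard (1977), although here the mechanism may use arbitrary payments.

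## 5 Arbitrary Interests: Optimality of Bid-Independent Sampling

Let $h_1,\dots,h_k:Y\to[0,1]$ be independent random functions, each with an arbitrary finitely supported distribution. We call them *interests*. An interest might reward a phrase, a topic or a tone, or it might be the output of a neural reward model. Its distribution may depend on the query and on any verified advertiser descriptions.

Each interest $j$ has an independent, uniformly random owner $o_j\in[n]$. Put
$$f_i=\sum_{j:\,o_j=i}h_j,\qquad w=\sum_{j=1}^kh_j,$$
and let $\mathcal F$ be the set of possible values of $f_i$. The *robust welfare* of a mechanism on $\mathcal F^K$ is
$$\mathbb E_{h,o}\Big[\inf\big\{\mathrm{Wel}(r):\ \|r_i-f_i\|\le K\text{ for all }i\big\}\Big].$$
Our benchmark is the value of the best of $M$ bid-independent samples:
$$B(M)=\max_{\nu}\ \mathbb E\Big[\max_{1\le l\le M}w(y_l)\Big].$$
Here $\nu$ ranges over distributions on $Y$, and the $y_l$ are drawn from $\nu$ independently of each other and of the interests.

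From now on, $\gamma\in(0,1/2]$ and $c=(\gamma/n)^A$, where $A$ is a sufficiently large absolute constant. The proofs for this section are in Appendix C.

**Theorem 5.1.** *Let $K\ge1/c$. Every $c^k$-truthful mechanism on $\mathcal F^K$ with communication $C$ has robust welfare at most*
$$B(M)+\Big(\frac1n+\gamma\Big)k,\qquad\text{where }M=\big\lceil(C/c^k)^k\big\rceil .$$
*The bound is witnessed by residuals of norm at most $\gamma/n$ that are the same for all such mechanisms.*

Thus, the loss occurs on profiles that the reward model describes almost perfectly. It is caused by the obligation to remain truthful on other profiles.

The proof combines Proposition 4.3 with a decomposition that does not involve incentives. Any welfare beyond $B(M)$ must come from satisfying interests in ways that were unlikely in advance.

**Lemma 5.2.** *Let $\sigma\in(0,1)$ and $M\ge\delta^{-2}(2/\sigma)^k$. There are functions $\varphi_j:Y\to[0,1]$, with $\varphi_j$ determined by $h_1,\dots,h_j$, such that*
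$$\mathbb E[\varphi_j(y)\mid h_1,\dots,h_{j-1}]\le\sigma\qquad\text{for all }j,y,\tag{2}$$
$$\mathbb E\Big[\max_y\sum_jh_j(y)\big(1-\varphi_j(y)\big)\Big]\le B(M)+2\delta k.\tag{3}$$

The benchmark is nearly attained by MOSAIC.

**Corollary 5.3.** *Suppose that $1/c\le K\le\gamma k/n$, and let $M$ be as in Theorem 5.1. Let $\nu$ attain $B(M)$. Run MOSAIC with $M$ candidates, generator and reference both equal to $\nu$, and $\tau=\gamma k/\log M$. No $c^k$-truthful mechanism with communication $C$ exceeds its robust welfare by more than $(1/n+3\gamma)k$.*

*MOSAIC uses $nM$ reward evaluations. The same guarantee is achieved by a truthful mechanism with communication at most $nM^{4n/\gamma}$.*

**Remark 1.** The term $k/n$ is necessary. Let $Y=[N]^k$, and let $h_j$ indicate that position $j$ contains a uniformly random phrase. A random dictator uses $O(k\log N)$ bits. For residuals of norm at most $\gamma/n$, it obtains expected welfare at least $k/n-\gamma$. The corresponding $M$ is polylogarithmic in $N$, so $B(M)\le kM/N\to0$ as $N\to\infty$. By Proposition 3.3(c), its robust welfare is also at least $k/n-(n+1)K$.

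## 6 Token-Additive Rewards: Tight Bounds

We now take $Y=[V]^L$, the replies of length $L$ over a vocabulary of size $V$. The token-additive reward model is
$$\mathcal A=\Big\{y\mapsto\sum_{t=1}^L\theta_t(y_t):\ \theta_t:[V]\to[0,1]\Big\}.$$
On $\mathcal A$, a separate VCG auction for each token is truthful and optimal. The domain $\mathcal A^K$ also allows interactions between tokens, such as a negation that changes the meaning of a sentence, with total size at most $K$. The proofs for this section are in Appendix D.

**Theorem 6.1.** *Let $V\ge1/c$ and $1/c\le K\le L$. For every $cK$-truthful mechanism on $\mathcal A^K$ with communication at most $e^{cK}$, there is an exactly additive profile $r\in\mathcal A^n$ with*
$$\mathrm{OPT}(r)\ge(1-\gamma)L\qquad\text{and}\qquad\mathrm{Wel}(r)\le\Big(\frac1n+\gamma\Big)L.$$

All three thresholds have the right order for fixed $n,\gamma,V$ and $K=o(L)$. Rounding the token weights to multiples of $1/L$ gives $\kappa=O(LV\log L)$ and $\varepsilon=2K$ in Proposition 3.3. Consequently:

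- Allowing a gain of $4K$ from lying gives welfare $\mathrm{OPT}-4nK$ with $n\kappa$ bits.
- Allowing $n\kappa+ne^{4nK\log V/\gamma}$ bits gives a truthful mechanism with welfare at least $\mathrm{OPT}-\gamma L$.
- Random dictatorship is truthful and gives welfare at least $\mathrm{OPT}/n-nK$.

**Corollary 6.2.** *Fix $n\ge2$ and $V\ge1/c$, where $c$ is taken at $\gamma=1/8$. Let $L$ be sufficiently large, $1\le K\le L$, and $L^2\le C\le e^{cL}$. Over truthful mechanisms on $\mathcal A^K$ with communication $C$,*
$$\inf\ \sup_r\ \big(\mathrm{OPT}(r)-\mathrm{Wel}(r)\big)=\Theta\Big(L\min\Big\{1,\frac K{\log C}\Big\}\Big),$$
*with constants depending only on $n$ and $V$.*

In this range, a truthful mechanism with polynomial communication can lose $o(L)$ welfare if and only if $K=o(\log L)$. Without incentive constraints, $K=o(L)$ suffices.

**Remark 2.** Suppose that $\pi_{\mathrm{ref}}(y)\ge e^{-aL}$ for all $y$ and that $\tau\le\gamma/a$. Then $\Phi\ge\mathrm{OPT}-\gamma L$. Theorem 6.1 therefore gives essentially the same gap for MOSAIC's regularized objective.

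## 7 Conclusion

For independent, randomly owned interests under misspecification, MOSAIC's separation of generation from bidding is close to unavoidable. Up to one dictator's share and an overhead that is polynomial for fixed $n,\gamma,k$, the design problem reduces to choosing a good generator from public information. This is consistent with the importance of verified context in MOSAIC's experiments.

Several questions remain. Theorem 5.1 does not cover correlated interests, and its tolerance for approximate truthfulness decays exponentially in $k$. Theorem 6.1 requires a vocabulary that is large relative to $n/\gamma$. Finally, our proofs use incentive constraints against every report of the other advertisers, so they do not apply to Bayesian incentive compatibility.

## References

- S. Assadi, H. Khandeparkar, R. Saxena, S. M. Weinberg. Separating the communication complexity of truthful and non-truthful combinatorial auctions. STOC 2020.
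- S. Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. STOC 2011.
- S. Dobzinski, J. Vondrák. The computational complexity of truthfulness in combinatorial auctions. EC 2012.
- S. Dughmi, J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. FOCS 2011.
- P. Dütting, V. Mirrokni, R. Paes Leme, H. Xu, S. Zuo. Mechanism design for large language models. WWW 2024.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
- A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.
- Z. Huang, S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. FOCS 2012.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
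- H. Liu, B. Zhang, C. Yu, Y. Ye, Q. Qi. Token-level advertising. arXiv:2608.27382, 2026.
- N. Nisan, A. Ronen. Computationally feasible VCG mechanisms. *JAIR*, 2007.
- N. Nisan, I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Economic Theory*, 2006.
- C. Papadimitriou, M. Schapira, Y. Singer. On the hardness of being truthful. FOCS 2008.
- F. V. Qiu. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773, 2026.
- A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.
- K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Mathematical Economics*, 1987.
- S. Ron, C. Thomas, S. M. Weinberg, Q. Zhang. Communication separations for truthful auctions: breaking the two-player barrier. arXiv:2409.08241, 2024.
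- T. Roughgarden, I. Talgam-Cohen, J. Vondrák. When are welfare guarantees robust? APPROX 2017.
- E. Soumalias, M. J. Curry, S. Seuken. Truthful aggregation of LLMs with an application to online advertising. arXiv:2405.05905, 2024.
- S. Xu, Z. Chen, X. Deng, Z. Huang, G. Schoenebeck. Ad insertion in LLM-generated responses. arXiv:2601.19435, 2026.

## A Details from Section 3

**Proof of Proposition 3.3.** Let $\hat r_i$ be the function named by advertiser $i$.

(a) VCG is truthful and optimal for the $\hat r_i$. Replacing $\hat r_i$ by $r_i$ changes her utility for any outcome by at most $\varepsilon$. Replacing all of them changes the welfare of any outcome by at most $n\varepsilon$.

(b) Charge the payment $p_i(r)=\langle\pi^*(r),r_i\rangle-\Phi(r)+\Phi(0,r_{-i})$ (Rochet, 1987; Huang and Kannan, 2012). The function $\Phi$ is convex in $r_i$ with gradient $\pi^*$. If a misreport leads to the profile $r'$, her utility is therefore
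$$\Phi(r')+\langle\pi^*(r'),r_i-r_i'\rangle-\Phi(0,r_{-i})\le\Phi(r)-\Phi(0,r_{-i})=U_i(r).$$

To sample, draw $y\sim\pi^*(\hat r)$ with public coins. Each advertiser accepts independently with probability $\exp((r_i(y)-\hat r_i(y)-\varepsilon)/\tau)\in[e^{-2\varepsilon/\tau},1]$. Repeat until all accept. The accepted reply has law $\pi^*(r)$. Each round costs $n$ bits and succeeds with probability at least $e^{-2n\varepsilon/\tau}$. The welfare is at least $\Phi$ because KL divergence is nonnegative.

(c) The dictator receives her favorite reply, and no other report affects the outcome. Every other advertiser receives at least $-K$. Finally, $\sum_i\max r_i\ge\mathrm{OPT}$. ∎

## B Details from Section 4

### B.1 Consequences of truthfulness

Suppose that $r'$ differs from $r$ only in advertiser $i$'s report, and put $d=r_i'-r_i$. Definition 3.1, applied in both directions, gives
$$\langle\pi(r),d\rangle-\zeta\le U_i(r')-U_i(r)\le\langle\pi(r'),d\rangle+\zeta.\tag{4}$$
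In particular, we have approximate weak monotonicity:
$$\langle\pi(r')-\pi(r),d\rangle\ge-2\zeta.\tag{5}$$
If $d=\lambda\varphi+e$ with $\lambda>0$, it follows that
$$\langle\pi(r'),\varphi\rangle\ge\langle\pi(r),\varphi\rangle-\frac{\operatorname{osc}e+2\zeta}{\lambda}.\tag{6}$$

The next lemma allows large penalties on replies that are rarely chosen.

**Lemma B.1.** *Let $D\subseteq Y$, $\varphi:Y\to\mathbb R$, $t\ge0$ and $0<\rho\le\lambda$. Suppose that two profiles in the domain satisfy*
$$r_l'=r_l+\rho\varphi-t\mathbf 1_D\quad(l\ne i),\qquad r_i'=r_i+\lambda\varphi-g,\qquad 0\le g\le t\mathbf 1_D.$$
*Then $\langle\pi(r'),\varphi\rangle\ge\langle\pi(r),\varphi\rangle-\big(t\,\pi(r)(D)+2n\zeta\big)/\rho$.*

**Proof.** Change the reports of the advertisers $l\ne i$ one at a time, and let $\bar\pi$ be the resulting distribution. Summing (5) gives
$$\rho\langle\bar\pi-\pi(r),\varphi\rangle\ge t\bar\pi(D)-t\,\pi(r)(D)-2(n-1)\zeta.$$
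Now change advertiser $i$'s report. By (5),
$$\lambda\langle\pi(r')-\bar\pi,\varphi\rangle\ge-t\bar\pi(D)-2\zeta.$$
The right side is nonpositive, so this inequality remains valid with $\rho$ in place of $\lambda$. Adding the two inequalities cancels $t\bar\pi(D)$. ∎

### B.2 Finding a hidden target

We use the lower bound for unique disjointness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Alice and Bob hold $a,b\in\{0,1\}^s$, which have at most one common $1$. Any public-coin protocol that decides whether a common $1$ exists, with error at most $1/3$ on every such input, needs $\Omega(s)$ bits in the worst case.

For $m\ge3s$, let $\mathcal D_{m,s}$ be the uniform distribution on pairs $X,D\subseteq[m]$ with $|X|=s$, $|D|=2s$ and $|X\setminus D|=1$.

**Lemma B.2.** *Alice holds $X$ and Bob holds $D$. Suppose that a protocol has expected cost at most $C\ge1$ on every pair with $|X|=s$ and $|D|=2s$. Under $\mathcal D_{m,s}$, it outputs the element of $X\setminus D$ with probability $O(\sqrt{C/s})$.*

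**Proof.** Let $\beta>0$ be the success probability. Given a disjointness instance, define subsets of $[s]\times\{0,1,2\}$ by
$$X=\{(j,a_j):j\in[s]\},\qquad D=\{(j,0),(j,1+b_j):j\in[s]\}.$$
The elements of $X\setminus D$ correspond exactly to the common $1$s. Apply a public uniformly random injection into $[m]$. If a common $1$ exists, the resulting pair has law $\mathcal D_{m,s}$.

Run the protocol, and abort if it exceeds $2C/\beta$ bits. By Markov's inequality, it still succeeds with probability at least $\beta/2$. Two further bits check whether its output lies in $X\setminus D$. Repeating $\lceil4/\beta\rceil$ times with fresh randomness solves disjointness with error at most $e^{-2}$. The total cost is $O(C/\beta^2)$, so $C/\beta^2=\Omega(s)$. ∎

### B.3 Proof of Theorem 4.1

Set
$$N=\delta^{-2},\qquad T=nN\Lambda,\qquad \eta=2\Lambda/N,\qquad s=\lceil C/\delta^2\rceil .$$
Condition (1) implies $m\ge3s$. Draw $(X,D)\sim\mathcal D_{m,s}$, and let $z$ be the element of $X\setminus D$. Then $z$ is uniform, and given $z$, the set $D$ is a uniform $2s$-subset of $[m]\setminus\{z\}$. We also write $D$ for the set of replies $\bigcup_{z'\in D}Y_{z'}$. Independently, draw $t$ uniformly from $\{T,2T,\dots,NT\}$.

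For $j=0,\dots,N$, define two reports of advertiser $i$:
$$a_j=u_i+\sum_{z'\in X}h_{z'}-j\eta\mathbf 1_D,\qquad b_j=a_j-\frac\lambda2\varphi_z.$$
For the other advertisers, define
$$q^\pm(t)=\big(u_l+e_l^\pm-t\mathbf 1_D\big)_{l\ne i}.$$
The reports $a_j,b_j$ are within $4\Lambda$ of $u_i$, and $NT\le K/2$. Hence all these reports, and also $q^\pm(0)$, lie in the domain. Put
$$\Gamma_j^\pm=\mathbb E\big[U_i(a_j,q^\pm(t))-U_i(b_j,q^\pm(t))\big].$$
By (4),
$$\frac\lambda2\,\mathbb E\langle\pi(b_j,q^\pm(t)),\varphi_z\rangle-\zeta\ \le\ \Gamma_j^\pm\ \le\ \frac\lambda2\,\mathbb E\langle\pi(a_j,q^\pm(t)),\varphi_z\rangle+\zeta.\tag{7}$$

**Step 1: the hidden target is rarely found.** The report $a_0$ depends only on $X$. For fixed $t$, the reports $q^-(t)$ depend only on $D$. Alice can therefore simulate advertiser $i$ while Bob simulates the others. They output the index of the set $Y_{z'}$ that contains the reply, if there is one.

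By Lemma B.2, the reply lies in $Y_z$ with probability $O(\delta)$. Thus (7) gives $\Gamma_0^-\le O(\delta\lambda)$. It also gives $\Gamma_0^+\ge-\zeta$. Hence
$$\Gamma_0^--\Gamma_0^+\le O(\delta\lambda).\tag{8}$$

**Step 2: the probability of $D$ barely depends on $e^\pm$.** Fix $X$, $D$ and any report $a$ of advertiser $i$. In passing from $q^\mp(t)$ to $q^\pm(t-T)$, each other report changes by $T\mathbf 1_D$ plus a function of oscillation at most $4\Lambda$. Applying (6) once per advertiser gives
$$\pi(a,q^\pm(t-T))(D)\ge\pi(a,q^\mp(t))(D)-\frac{n(4\Lambda+2\zeta)}T\ge\pi(a,q^\mp(t))(D)-\frac6N.$$
The laws of $t$ and $t-T$ have total variation distance $1/N$. Therefore
$$\big|\mathbb E_t\,\pi(a,q^-(t))(D)-\mathbb E_t\,\pi(a,q^+(t))(D)\big|\le\frac7N.\tag{9}$$

**Step 3: lowering the decoys.** For any reports $q$ of the others, (4) gives
$$\eta\,\pi(a_j,q)(D)-\zeta\le U_i(a_{j-1},q)-U_i(a_j,q)\le\eta\,\pi(a_{j-1},q)(D)+\zeta.$$
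Summing over $j$ yields
$$\Big|U_i(a_0,q)-U_i(a_N,q)-\eta\sum_{j=1}^N\pi(a_j,q)(D)\Big|\le\eta+N\zeta.$$
By (9), the expectation of $U_i(a_0,q)-U_i(a_N,q)$ differs between $q=q^-(t)$ and $q=q^+(t)$ by at most
$$7\eta+2(\eta+N\zeta)=O(\delta^2\Lambda+\delta\rho)=O(\delta\lambda).$$
The same holds for the reports $b_j$. Subtracting these two estimates and using (8), we obtain $\Gamma_N^--\Gamma_N^+\le O(\delta\lambda)$. By (7),
$$\mathbb E\langle\pi(b_N,q^-(t)),\varphi_z\rangle\le\mathbb E\langle\pi(a_N,q^+(t)),\varphi_z\rangle+O(\delta).\tag{10}$$

**Step 4: removing the penalties.** Let $g=2\Lambda\mathbf 1_D-\sum_{z'\in X\setminus\{z\}}h_{z'}$. Since $X\setminus\{z\}\subseteq D$, we have $0\le g\le3\Lambda\mathbf 1_D\le t\mathbf 1_D$. Moreover,
$$b_N=r_i^{z,-}+\tfrac\lambda2\varphi_z-g,\qquad q_l^-(t)=r_l^{z,-}+\rho\varphi_z-t\mathbf 1_D,$$
$$a_N=r_i^{z,+}-\lambda\varphi_z-g,\qquad q_l^+(t)=r_l^{z,+}-\rho\varphi_z-t\mathbf 1_D.$$
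The profiles $r^{z,\pm}$ depend only on $z$, so
$$\mathbb E\big[t\,\pi(r^{z,\pm})(D)\big]\le K\cdot\frac{2s}{m-1}\le\frac{8CK}{\delta^2m}\le8\delta\rho.$$
Apply Lemma B.1 with $\varphi_z$ and $\lambda/2$ to the first pair of profiles, and with $-\varphi_z$ and $\lambda$ to the second. This gives
$$\mathbb E\langle\pi(r^{z,-}),\varphi_z\rangle\le\mathbb E\langle\pi(b_N,q^-(t)),\varphi_z\rangle+O(\delta),$$
$$\mathbb E\langle\pi(a_N,q^+(t)),\varphi_z\rangle\le\mathbb E\langle\pi(r^{z,+}),\varphi_z\rangle+O(\delta).$$
Together with (10), these inequalities prove the theorem. ∎

### B.4 Proof of Corollary 4.2

Fix $z'$ and let $G=\{\beta=z'\}$. Apply Theorem 4.1 to advertiser $1$ with
$$Y_z=\{\alpha=z\},\qquad\varphi_z=F,\qquad h_z=\Lambda\mathbf 1_{Y_z}-\lambda F.$$
Take $e_2^-=\Lambda\mathbf 1_G$, take $e_l^-=0$ for $l>2$, and take $e_l^+=-2\rho\mathbf 1_G$ for all $l\ne1$. Then $r^{z,-}$ is the profile in the statement.

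Let $r^\circ=(u_1+\Lambda\mathbf 1_{Y_z},u_2,\dots,u_n)$. The profile $r^{z,+}$ arises from $r^\circ$ by adding $d=\rho F-2\rho\mathbf 1_G$ to every report except the first. Since $-2\rho\mathbf 1_G\le d\le-\rho\mathbf 1_G$, summing (5) gives
$$\langle\pi(r^{z,+}),F\rangle\le\pi(r^{z,+})(G)\le2\pi(r^\circ)(G)+2n\zeta/\rho.$$
The profile $r^\circ$ does not depend on $z'$, so $\mathbb E\,\pi(r^\circ)(G)\le1/m$. Averaging over $z'$ completes the proof. ∎

### B.5 Proof of Proposition 4.3

Let $m=\lceil CK/(\delta^3\rho)\rceil$ and $\Lambda_1=\Lambda/\delta$. Draw independent copies $\varphi_{l,z}$ of $\varphi$ for $l\in[n]$ and $z\in[m]$. Let $Z$ be the set of replies on which at least two copies exceed $\delta$. Define
$$Y_{l,z}=\{\varphi_{l,z}>\delta\}\setminus Z,\qquad \psi_{l,z}=\varphi_{l,z}\mathbf 1_{Y_{l,z}},\qquad v_l=u_l-\rho\mathbf 1_Z.$$
The sets $Y_{l,z}$ are pairwise disjoint. Draw independent uniform indices $z_1,\dots,z_n\in[m]$, and abbreviate $\psi_l=\psi_{l,z_l}$. Define a profile $\bar r$, in which everyone bids at once, by
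$$\bar r_l=v_l+3\Lambda_1\psi_l+\frac\rho2\sum_{l'\ne l}\psi_{l'}.$$
We will show that, for each $i$,
$$\mathbb E\langle\pi(r^i),\varphi\rangle\le\mathbb E\langle\pi(\bar r),\psi_i\rangle+O(\delta).\tag{11}$$
Since $\sum_i\psi_i\le1$, averaging (11) over $i$ proves the proposition. Fix $i$, and realize $\varphi$ as $\varphi_{i,z_i}$.

**Step 1: passing to disjoint targets.** Starting from $r^i$, add
$$d=\rho\varphi-\frac\rho2\psi_i-\rho\mathbf 1_Z$$
to every report, and call the result $r'$. Checking the sets $Y_{i,z_i}$, $Z$ and their common complement separately shows that
$$\frac\rho2\varphi-\rho\mathbf 1_Z\le d\le\frac\rho2\psi_i+\rho\delta.$$
Summing (5) over the advertisers gives
$$\langle\pi(r'),\psi_i\rangle\ge\langle\pi(r^i),\varphi\rangle-2\pi(r^i)(Z)-2\delta-4n\zeta/\rho.$$
On any reply in $Z$, some copy other than $\varphi_{i,z_i}$ exceeds $\delta$. Those copies are independent of $r^i$, so
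$$\mathbb E\,\pi(r^i)(Z)\le nm\cdot\frac{\delta^4\rho}{nCK}\le2\delta.$$
The expected loss in this step is therefore $O(\delta)$.

**Step 2: raising advertiser $i$'s bid.** We now have $r_l'=v_l-\frac\rho2\psi_i$ for $l\ne i$, and $r_i'=v_i+(\Lambda+\rho)\varphi-\frac\rho2\psi_i$. Put $\tilde v_i=v_i+\frac\rho2\sum_{l\ne i}\psi_l$. Replace advertiser $i$'s report by $\tilde v_i+\Lambda_1\psi_i$, and call the resulting profile $r''$.

Her report changes by $\Lambda_1\psi_i$ plus a function of oscillation at most $3\Lambda$. By (6),
$$\langle\pi(r''),\psi_i\rangle\ge\langle\pi(r'),\psi_i\rangle-O(\delta).$$

**Step 3: letting the others bid.** Condition on all the copies and on the indices $z_l$ with $l\ne i$. The profile $(\tilde v_i,v_{-i})$ is now fixed. It lies within $\rho$ of $u$, so it is $K/2$-interior.

Apply Theorem 4.1 at this profile, with $(\Lambda,\lambda,\rho,K)$ replaced by $(3\Lambda_1,\Lambda_1,\rho/2,K/2)$. These parameters satisfy (1). Use the sets $Y_{i,z}$, the features $\psi_{i,z}$, and
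$$h_z=2\Lambda_1\psi_{i,z},\qquad e_l^-=0,\qquad e_l^+=3\Lambda_1\psi_l+\frac\rho2\sum_{l'\ne l,i}\psi_{l'}.$$
The supports are disjoint, so $\|e_l^+\|\le3\Lambda_1$. At $z=z_i$, the two profiles of the theorem are exactly $r''$ and $\bar r$. Hence $\mathbb E\langle\pi(r''),\psi_i\rangle\le\mathbb E\langle\pi(\bar r),\psi_i\rangle+O(\delta)$, which proves (11). ∎

## C Details from Section 5

### C.1 Proof of Lemma 5.2

Consider a zero-sum game. The minimizer chooses functions $\varphi_j$ as in the lemma, subject to (2). The maximizer chooses a conditional distribution of a reply $y$ given $h=(h_1,\dots,h_k)$. The payoff is
$$\mathbb E\sum_jh_j(y)\big(1-\varphi_j(y)\big).$$
Both strategy sets are nonempty compact polytopes, and the payoff is affine in each strategy. For fixed $\varphi$, the maximum payoff is the left side of (3). By the minimax theorem, it suffices to answer each strategy of the maximizer with a payoff of at most $B(M)+2\delta k$.

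Fix such a strategy, and let $\nu$ be the marginal law of $y$. Define
$$Q_j(y)=\frac{\Pr[y\mid h_1,\dots,h_j]}{\Pr[y\mid h_1,\dots,h_{j-1}]},$$
with $Q_j(y)=1$ if the denominator vanishes. For every fixed $y$,
$$\mathbb E[Q_j(y)\mid h_1,\dots,h_{j-1}]=1,\qquad\Pr[y\mid h]=\nu(y)\prod_jQ_j(y).$$
Choose $\varphi_j=\mathbf 1[Q_j>1/\sigma]$. Markov's inequality gives (2). Let $I(h,y)=\{j:\varphi_j(y)=0\}$, and write $w_I=\sum_{j\in I}h_j$. The payoff is $\mathbb E\,w_{I(h,y)}(y)$.

Fix $I\subseteq[k]$, and let $E$ be any event determined by $y$ and $(h_j)_{j\in I}$. On the event $I(h,y)=I$, we have $Q_j(y)\le1/\sigma$ for all $j\in I$. Thus
$$\Pr[I(h,y)=I,\ E]\le\sigma^{-k}\sum_y\nu(y)\,\mathbb E_h\Big[\mathbf 1_E\prod_{j\notin I}Q_j(y)\Big]=\sigma^{-k}\sum_y\nu(y)\,\mathbb E_h[\mathbf 1_E].\tag{12}$$
For the equality, fix $(h_j)_{j\in I}$ and integrate the remaining interests in decreasing order of their indices. At each stage, only $Q_j(y)$ depends on the interest $h_j$ being integrated, and its mean is one.

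Set $q=\delta(\sigma/2)^k$, and take $E$ to be the event
$$\nu\big(\{y':w_I(y')\ge w_I(y)\}\big)\le q.$$
For fixed $h$ and an independent $y\sim\nu$, this event has probability at most $q$. Apply (12) and sum over the $2^k$ sets $I$. Since $w\ge w_I$, with probability at least $1-\delta$ we have
$$\nu\big(\{y':w(y')\ge w_{I(h,y)}(y)\}\big)>q.$$

Let $a(h)=\max\{a:\nu(\{w\ge a\})\ge q\}\in[0,k]$. The last display implies $w_{I(h,y)}(y)\le a(h)$, so the payoff is at most $\mathbb E\,a(h)+\delta k$.

Finally, $M$ independent samples from $\nu$ all miss $\{w\ge a(h)\}$ with probability at most $e^{-qM}\le e^{-1/\delta}\le\delta$. Hence $\mathbb E\,a(h)\le B(M)+\delta k$. ∎

### C.2 Proof of Theorem 5.1

Choose $\delta=\Theta(\gamma/n)$ with a sufficiently small absolute constant. Set
$$\rho_j=(\delta/n)^j,\qquad K_0=\frac{12n}{\delta^6},\qquad\sigma=\frac{\delta^5\rho_k}{nCK_0}.$$
Since $\gamma/n\le1/4$, a sufficiently large $A$ ensures $c\le\delta^{14}/(24n^3)$. With $\zeta=c^k$, this implies
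$$K\ge K_0+1,\qquad\zeta\le\frac{\delta^3\rho_k}{2n},\qquad M\ge\delta^{-2}(2/\sigma)^k.$$
Take $\varphi_1,\dots,\varphi_k$ from Lemma 5.2, and define the random profile
$$r_l=f_l-2\sum_{j=1}^k\rho_j\varphi_j.$$
Its residuals are nonpositive and have norm at most $4\delta/n\le\gamma/n$. They depend on the mechanism only through $C$. We claim that, for every $j$,
$$\mathbb E\langle\pi(r),\varphi_j\rangle\le\frac1n+O(\delta).\tag{13}$$

Condition on all interests and owners except $(h_j,o_j)$. The functions
$$u_l=\sum_{j'\ne j:\ o_{j'}=l}h_{j'}-2\sum_{j'<j}\rho_{j'}\varphi_{j'}$$
are then fixed, and $u$ is $K_0$-interior. We can write
$$r_l=u_l+\mathbf 1[o_j=l]\,h_j-2\rho_j\varphi_j-g,\qquad g=2\sum_{j'>j}\rho_{j'}\varphi_{j'},\qquad 0\le g\le4\rho_{j+1}.$$
The function $g$ may depend on $h_j$, so we remove it before applying Proposition 4.3.

First, change the report of each $l\ne o_j$ to $u_l-\rho_j\varphi_j$. Each change equals $\rho_j\varphi_j+g$. By (6), these changes together lower $\langle\pi,\varphi_j\rangle$ by at most
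$$n\,\frac{4\rho_{j+1}+2\zeta}{\rho_j}=O(\delta).$$
Next, change the owner's report to $u_{o_j}+\varphi_j/\delta$. This change equals $(1/\delta+2\rho_j)\varphi_j+(g-h_j)$, and $\operatorname{osc}(g-h_j)\le2$. By (6), it lowers $\langle\pi,\varphi_j\rangle$ by at most $O(\delta)$.

We have reached the profile $r^{o_j}$ of Proposition 4.3, with $\Lambda=1/\delta$, $\rho=\rho_j$ and radius $K_0$. The owner is uniform and independent of $\varphi_j$. By independence of the interests, (2) and Markov's inequality, the conditional law of $\varphi_j$ satisfies
$$\Pr[\varphi_j(y)>\delta]\le\frac\sigma\delta\le\frac{\delta^4\rho_j}{nCK_0}\qquad\text{for every }y.$$
Proposition 4.3 now gives (13).

Finally, since $h_j\le1$, we have pointwise
$$\sum_lr_l\le w\le\sum_jh_j(1-\varphi_j)+\sum_j\varphi_j.$$
By (3) and (13), $\mathbb E\,\mathrm{Wel}(r)\le B(M)+k/n+O(\delta k)\le B(M)+(1/n+\gamma)k$. ∎

### C.3 Proof of Corollary 5.3

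When its generator and reference coincide, MOSAIC selects among the candidates with probabilities proportional to $\exp(\sum_ir_i/\tau)$. This distribution maximizes expected total reward plus $\tau$ times entropy. Its expected total reward is therefore within $\tau\log M=\gamma k$ of the best candidate's. Residuals change the total reward by at most $nK\le\gamma k$. Thus its robust welfare is at least $B(M)-2\gamma k$, and Theorem 5.1 gives the comparison.

For the last assertion, apply Proposition 3.3(b) with $\pi_{\mathrm{ref}}=\nu$ and the same $\tau$. Every advertiser names the zero function, so $\kappa=0$ and $\varepsilon=k+K\le2k$. The communication is at most $nM^{4n/\gamma}$. By Jensen's inequality, independent samples $y_l\sim\nu$ satisfy
$$\mathbb E\max_{l\le M}\sum_ir_i(y_l)\le\tau\log\Big(M\big\langle\nu,e^{\sum_ir_i/\tau}\big\rangle\Big)=\Phi(r)+\gamma k.$$
Hence this mechanism also has robust welfare at least $B(M)-2\gamma k$. ∎

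## D Details from Section 6

### D.1 Proof of Theorem 6.1

Choose $\delta=\Theta(\gamma/n)$ with a sufficiently small absolute constant. Set
$$b=\Big\lfloor\frac{\delta^5K}{12n}\Big\rfloor,\qquad k=\lfloor L/b\rfloor .$$
For sufficiently large $A$, the hypotheses imply $b\ge\delta^5K/(24n)\ge1$ and $V\ge e^2/\delta$. Also, $b\le\delta L$.

Divide the first $kb$ positions into $k$ blocks of length $b$. For each block $j$, independently draw a uniform target string in $[V]^b$ and a uniform owner $o_j$. Let $\varphi_j(y)$ be the fraction of positions in block $j$ at which $y$ agrees with the target.

The block contributes $\delta b+(1-\delta)b\varphi_j$ to its owner's reward and $\delta b-\delta b\varphi_j$ to every other reward. All token weights lie in $\{0,\delta,1\}$, so the resulting profile $r$ is in $\mathcal A^n$. Concatenating the targets shows that $\mathrm{OPT}(r)\ge kb\ge(1-\delta)L$.

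Fix $j$ and condition on the other blocks. Let $u_l\in\mathcal A$ be their contribution to advertiser $l$, plus the constant $\delta b$. Then $u$ is $K$-interior, and $r$ is the profile $r^{o_j}$ of Proposition 4.3 with $\Lambda=(1-\delta)b$ and $\rho=\delta b$.

We check the hypotheses of that proposition. The bound on $K$ follows from the choice of $b$. For sufficiently large $A$,
$$\zeta=cK\le\frac{\delta^9K}{48n^2}\le\frac{\delta^3\rho}{2n}.$$
For fixed $y$, the variable $b\varphi_j(y)$ is binomial with parameters $b$ and $1/V$. The Chernoff bound gives
$$\Pr[\varphi_j(y)>\delta]\le\Big(\frac e{\delta V}\Big)^{\delta b}\le e^{-\delta b}\le e^{-\delta^6K/(24n)}.$$
On the other hand, $C\le e^{cK}$ implies
$$\frac{\delta^4\rho}{nCK}\ge\frac{\delta^{10}}{24n^2}\,e^{-cK}.$$
For sufficiently large $A$, we have $c\le\delta^6/(48n)$ and, since $K\ge1/c$, also $\delta^6K/(48n)\ge\log(24n^2/\delta^{10})$. The probability condition follows.

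Proposition 4.3 gives $\mathbb E\langle\pi(r),\varphi_j\rangle\le1/n+O(\delta)$ for every $j$. Since $\sum_lr_l\le n\delta L+b\sum_j\varphi_j$,
$$\mathbb E\,\mathrm{Wel}(r)\le\Big(\frac1n+O(n\delta)\Big)L\le\Big(\frac1n+\gamma\Big)L.$$
Some realization of $r$ therefore has both required properties. ∎

### D.2 Proof of Corollary 6.2

For the lower bound, put $K'=(\log C)/c\in[1/c,L]$ and $\omega=\min\{1,K/K'\}$. Then $\omega\mathcal A^{K'}\subseteq\mathcal A^K$. Given a truthful mechanism on $\mathcal A^K$ with communication $C$, consider the rule $r\mapsto\pi(\omega r)$ with payments $p_i(\omega r)/\omega$. It is truthful on $\mathcal A^{K'}$ and has communication $C=e^{cK'}$.

By Theorem 6.1 with $\gamma=1/8$, this rule loses at least $(1-1/n-1/4)L\ge L/4$ on some profile $r$. On the profile $\omega r$, the original mechanism therefore loses at least
$$\frac{\omega L}4\ge\frac{cL}4\min\Big\{1,\frac K{\log C}\Big\}.$$

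For the upper bound, a constant reply loses at most $n(L+2K)\le3nL$. Alternatively, each advertiser can round the weights of an additive approximation to multiples of $1/L$. This gives $\kappa=O(LV\log L)$ and error at most $K+1\le2K$.

Apply Proposition 3.3(b) with $\varepsilon=2K$, the uniform reference, and $\tau=8nK/\log C$. The communication is at most $n\kappa+n\sqrt C$, which is at most $C$ for sufficiently large $L$. Since $\Phi\ge\mathrm{OPT}-\tau L\log V$, the loss is at most $8nKL\log V/\log C$. Taking the better of the two mechanisms completes the proof. ∎
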